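# Bandit Pareto Set Identification on a Factorial Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Pareto Set Identification (PSI) in the multi-output linear model of Kone, Kaufmann and Richert when the arms are the $K=2^h$ combinations of $h$ binary factors. Suppose that the means are bounded by one and that all gaps are at least $\Delta=h^{-\kappa}$. Existing guarantees are then of order $h^2/\Delta^2$, with one factor $h$ for the dimension and one for a union bound over the arms. We prove that, for any fixed number $d\ge2$ of objectives and unit noise, the minimax sample complexity is
$$h^{1-\Theta(1/\kappa)}\,\big(\min\{\kappa,h\}+\log(1/\delta)\big)/\Delta^2$$
up to powers of $\log h$. For polynomially small gaps, $h^2$ thus drops to a sublinear power of $h$. For exponentially small gaps, $h^2$ is optimal up to a constant, although $\log h$ suffices with one objective. The upper bound uses two batches and rests on the sunflower lemma. The lower bound holds for all adaptive algorithms.

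## 1 INTRODUCTION

In a pure exploration bandit problem, a learner samples $K$ unknown distributions, called arms, to answer a question about their means. When each sample is a vector of $d$ objectives, there is usually no single best arm. One then looks for the Pareto set, which consists of the arms that no other arm dominates (Zuluaga et al., 2013; Auer et al., 2016).

Kone et al. (2025a) study this problem when the means are linear in known features of dimension $h$. Their motivation is that arms often combine a few descriptors, such as the technology, dose and schedule of a vaccine. Their algorithm GEGE needs about $H_{1,\mathrm{lin}}\log(Kd/\delta)$ samples, where $H_{1,\mathrm{lin}}$ is the sum of the inverse squares of the $h$ smallest gaps. Their lower bounds reduce to unstructured instances and contain no $\log K$. They ask whether this term can be avoided.

For arms built from descriptors, $\log K$ is not a lower-order term. In the full factorial design with $h$ binary factors and additive effects, $\log K$ is proportional to $h$. If all gaps are at least $\Delta$, the worst-case guarantee of GEGE is therefore $h^2/\Delta^2$. In this work we determine how far it can be improved. The answer depends on $\log(1/\Delta)$, the number of bits of precision at which the means must be compared.

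**Related work.** For $d=1$, Katz-Samuels et al. (2020) replace the union bound by a Gaussian width. Combinatorial arm sets observed through a single noisy sum are studied by Du et al. (2021) and by Rejwan and Mansour (2020), who also sample from Hadamard designs. Maiti et al. (2026) show that finding an $\varepsilon$-best arm of the hypercube takes $\Theta(h(h+\log(1/\delta))/\varepsilon^2)$ samples. That result assumes no gap. Under a gap condition, the single-objective problem on the hypercube is much easier (Section 2.2).

For $d>1$, the bound of Kim et al. (2023) is also of order $h\log K/\Delta^2$. Kone et al. (2025b) give an algorithm for linear PSI that is optimal in the limit $\delta\to0$. We know of no earlier worst-case guarantee below $h^2/\Delta^2$ on the factorial design at a fixed confidence level.

Our upper bound is guided by a principle of additive combinatorics: subset sums of polynomially bounded integers behave as if they lived in bounded dimension (Szemerédi and Vu, 2006; Conlon et al., 2023). We give a direct argument that does not use these theorems. It builds on the use of sunflowers by Erdős and Sárközy (1992) to find disjoint sets with equal sums. Pigeonhole bounds on a dimension in terms of bit length appear in Kane et al. (2019). Splitting a sum into a net point and a short remainder is used for private range counting by Muthukrishnan and Nikolov (2012).

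**Contributions.** We show that $\log K$ can be replaced by $d\log(1/\Delta)\log h$. When $1/\Delta$ is polynomial in $h$ and $d$ is fixed, the leading factor $h$ can also be reduced by a power of $h$ (Theorem 1). We then construct two-objective instances showing that neither improvement can be pushed further, apart from logarithms and a constant in the exponent (Theorem 2). For exponentially small gaps, these instances show that the fixed-confidence bound of GEGE is tight, including its $\log K$ term.

## 2 SETTING

Let $h\ge3$ and $\mathcal X=\{-1,1\}^h$. An unknown matrix $\Theta\in\mathbb R^{h\times d}$ has rows $\theta_1,\dots,\theta_h$, and arm $x\in\mathcal X$ has mean $\mu_x=\Theta^\top x=\sum_i x_i\theta_i$. Pulling $x$ returns $\mu_x+\eta$. The noise vectors are i.i.d. and centered, with $\sigma$-subgaussian coordinates.

**Definition 1.** Arm $x$ is dominated by $x'$ if $\mu_x\le\mu_{x'}$ coordinatewise and $\mu_x\ne\mu_{x'}$. The Pareto set $S^\star$ consists of the arms that are not dominated.

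**Notation.** We write $c,C$ for positive universal constants whose values may change. Logarithms are natural unless a base is shown. A vector is *ternary* if its entries lie in $\{-1,0,1\}$. Distances between arms are Hamming distances.

### 2.1 Gaps and Minimax Complexity

Let $\mathrm M(x,x')=\max_{k\in[d]}[\mu_x(k)-\mu_{x'}(k)]$ and $\Delta^\star_x=-\min_{x'}\mathrm M(x,x')$. As in Kone et al. (2025a), the gap of an arm $x\notin S^\star$ is $\Delta_x^\star$, and the gap of an arm $x\in S^\star$ is
$$\min_{x'\ne x}\ \min\big\{\mathrm M(x,x'),\ \mathrm M(x',x)_++(\Delta^\star_{x'})_+\big\}.$$
From these definitions, all gaps are at least $\Delta>0$ if and only if $S=S^\star$ satisfies:

- **(G1)** $\mathrm M(x,x')\ge\Delta$ for all $x\in S$ and all $x'\neq x$.
- **(G2)** For every $x\notin S$ there is $x'\in S$ with $\mathrm M(x,x')\le-\Delta$.

Any set $S$ with these two properties equals $S^\star$.

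Let $\mathbb W(h,d,\Delta)$ be the class of instances with $\max_x\|\mu_x\|_\infty\le1$ and all gaps at least $\Delta$. The first condition is a normalization, equivalent to $\sum_i|\theta_i(k)|\le1$ for all $k$. Throughout,
$$\Delta=h^{-\kappa},\qquad\kappa\ge1,\qquad 0<\delta\le1/4,$$
and $\kappa$ may depend on $h$.

The minimax sample complexity $N^\star$ is the infimum of $\sup_{\mathbb W}\mathbb E[\tau]$ over all algorithms that return $S^\star$ with probability at least $1-\delta$ on every instance of $\mathbb W(h,d,\Delta)$. Here $\tau$ is the number of pulls. A lower bound on $N^\star$ also applies to fixed budgets and, by truncation, to high-probability bounds on $\tau$.

### 2.2 Least Squares on an Orthogonal Design

Take the Sylvester–Hadamard matrix whose order is the least power of two that is at least $h$. Its rows, restricted to the first $h$ columns, are arms. The procedure $\mathrm{Ortho}(N)$ pulls these arms equally often, between $N$ and $N+2h$ times in total, and returns the least squares estimate $\widehat\Theta$.

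The information matrix is a multiple of the identity. Hence each coordinate of $(\widehat\Theta-\Theta)^\top y$ is $\sigma\|y\|_2/\sqrt N$-subgaussian. Define
$$N(b,Q)=\big\lceil128\,\sigma^2b\,\Delta^{-2}\log(6dQ/\delta)\big\rceil .$$
For any fixed family of at most $Q$ vectors with $\|y\|_2^2\le b$, a union bound shows that $\mathrm{Ortho}(N(b,Q))$ satisfies
$$\mathbb P\Big(\max_y\|(\widehat\Theta-\Theta)^\top y\|_\infty>\Delta/8\Big)\le\delta/3. \tag{1}$$

**Lemma 1.** Suppose that all gaps are at least $\Delta$, that $U\supseteq S^\star$, and that $\|\widehat\mu_x-\mu_x\|_\infty\le\Delta/4$ for all $x\in U$. Then the Pareto set of $(\widehat\mu_x)_{x\in U}$ is $S^\star$.

Indeed, the estimates satisfy (G1) and (G2) on $U$, with $S=S^\star$ and with $\Delta/2$ in place of $\Delta$. Taking $U=\mathcal X$ gives the baseline
$$N^\star\le Ch+C\sigma^2\Delta^{-2}\,h\,\big(h+\log(d/\delta)\big). \tag{2}$$

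For $d=1$, (G1) gives $|\theta_i|\ge\Delta/2$, and the best arm is $(\operatorname{sign}\theta_i)_i$. Applying (1) to the coordinate vectors yields $N^\star\le Ch+C\sigma^2\Delta^{-2}\log(h/\delta)$.

## 3 MINIMAX BOUNDS FOR FACTORIAL PSI

### 3.1 Screening and Covering

Flipping a nonempty set $I$ of factors of an arm $x$ gives another arm, with mean $\mu_x-2\sum_{i\in I}x_i\theta_i$. By (G1),
$$\Big\|\sum_{i\in I}x_i\theta_i\Big\|_\infty\ge\Delta/2\qquad\text{for all }x\in S^\star\text{ and }I\neq\emptyset. \tag{3}$$
Sums over small sets $I$ are cheap to estimate. Our first batch discards the arms that fail (3) on a small set, without identifying any arm that dominates them. The survivors turn out to cluster around a few centers. The second batch pulls these centers directly and uses the linear model only for the differences within a cluster.

The parameters are
$$v=\Big\lceil d\log_2\frac{19h^2}{\Delta}\Big\rceil,\qquad s=\min\big\{h,\max\{v+1,\lceil h^{2/5}\rceil\}\big\},\qquad r=\min\big\{h,\ 2h^{1-\frac1{700d\kappa}}\log h\big\}.$$
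Note that $v\le7d\kappa\log_2h$.

> **Algorithm 1: Screen and Cover**
>
> 1. *First batch.* Compute $\widehat\Theta=\mathrm{Ortho}\big(N(s,(2h+1)^s)\big)$.
> 2. Let $U$ be the set of arms $x$ with $\|\sum_{i\in I}x_i\widehat\theta_i\|_\infty\ge\Delta/4$ whenever $1\le|I|\le s$.
> 3. Let $\mathcal N$ be a maximal subset of $U$ with pairwise distances greater than $r$. For $x\in U$, let $\pi(x)$ be a nearest point of $\mathcal N$.
> 4. If $U=\emptyset$, or $|U|>(h+1)^v$, or $|\mathcal N|>2h^{1/5}$, return $\emptyset$.
> 5. *Second batch.* Pull each $x\in\mathcal N$ exactly $N(1,2h^{1/5})$ times, and let $\bar Y_x$ be its sample mean. From fresh samples, compute $\widetilde\Theta=\mathrm{Ortho}\big(N(4r,(h+1)^v)\big)$.
> 6. Return the Pareto set of the estimates $\widehat\mu_x=\bar Y_{\pi(x)}+\widetilde\Theta^\top(x-\pi(x))$, $x\in U$.

### 3.2 Upper Bound

**Theorem 1.** On every instance of $\mathbb W(h,d,\Delta)$, Algorithm 1 returns $S^\star$ with probability at least $1-\delta$. It always uses at most
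$$Ch+C\,\frac{\sigma^2}{\Delta^2}\,\min\Big\{h,\ h^{1-\frac1{700d\kappa}}\log h\Big\}\Big(d\kappa\log^2h+\log\frac1\delta\Big)$$
samples.

This is a fixed-budget guarantee. Given a budget and a target $\delta$, one runs the algorithm with the smallest dyadic $\Delta$ that the budget allows.

**Remark 1.** Screening can also precede GEGE. The bound $|U|\le(h+1)^v$ only needs $s=\min\{h,v+1\}$, for which the first batch costs $O\big(h+\sigma^2\Delta^{-2}v(v\log h+\log(1/\delta))\big)$. Deleting dominated arms does not decrease the remaining gaps. Running GEGE on $U$ therefore keeps its dependence on the $h$ smallest gaps and replaces $\log K$ by $O(d\log(1/\Delta)\log h)$.

### 3.3 Lower Bound

**Theorem 2.** For every $d\ge2$,
$$N^\star\ge\frac{c\,\sigma^2}{\Delta^2}\cdot\frac{h^{1-C/\kappa}}{\log^4h}\Big(\min\{\kappa,h\}+\log\frac1\delta\Big).$$
If $\Delta\le2^{-Ch}$, then
$$N^\star\ge\frac{c\,\sigma^2}{\Delta^2}\,h\Big(h+\log\frac1\delta\Big).$$

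For fixed $d\ge2$ and $\sigma\geq1$, the two theorems and (2) give the formula in the abstract. Table 1 shows three regimes.

*Table 1: Worst-case sample complexity in units of $\sigma^2/\Delta^2$, for fixed $d\ge2$ and $\delta$. Powers of $\log h$ are omitted in the first two regimes.*

| | $\Delta=h^{-\kappa}$, $\kappa$ fixed | $\Delta=2^{-h^\beta}$, $0<\beta<1$ | $\Delta=2^{-Ch}$ |
|---|---|---|---|
| Kim et al. (2023); Kone et al. (2025a) | $h^2$ | $h^2$ | $h^2$ |
| Upper bound: Theorem 1 and (2) | $h^{1-c/(d\kappa)}$ | $h^{1+\beta}$ | $h^2$ |
| Lower bound: Theorem 2 | $h^{1-C/\kappa}$ | $h^{1+\beta}$ | $h^2$ |

**Remark 2.** On our class, $H_{1,\mathrm{lin}}\le h/\Delta^2$. At $\Delta=2^{-Ch}$, every algorithm therefore needs $c\sigma^2H_{1,\mathrm{lin}}\log(K/\delta)$ samples on some instance. This matches the fixed-confidence bound of GEGE up to a constant, and its fixed-budget bound up to a factor $\log h$.

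## 4 ANALYSIS

After the effects are rounded to a grid, (3) says that the signed effects of a Pareto optimal arm have no zero-sum subsequence. Theorem 1 rests on the following description of such signings.

**Proposition 1.** Let $a_1,\dots,a_h\in\mathbb Z^d$ satisfy $\|a_i\|_\infty\le9h/\Delta$. Let $R$ be the set of $x\in\mathcal X$ such that $\sum_{i\in I}x_ia_i\ne0$ whenever $1\le|I|\le s$. Then:

1. $|R|\le(h+1)^v$.
2. Every subset of $R$ with pairwise distances greater than $r$ has at most $2h^{1/5}$ elements.

The first part follows from the pigeonhole principle, which bounds the VC dimension of $R$ by $v$. If each factor could be used $L=h^{1/10}$ times, the same argument would give dimension $O(d\kappa)$, which is what the second part needs. The sunflower lemma allows this: it turns many disjoint zero sums with multiplicities into one zero sum without multiplicities.

For Theorem 2 we use two objectives of the form $\varphi+\Lambda\psi$ and $\varphi-\Lambda\psi$, with $\Lambda$ large. The Pareto set then consists of the maximizer of $\varphi$ on each level set of $\psi$. We arrange that many level sets contain exactly two arms, with nearly equal means but very different features. All remaining ties between maximizers are broken by a margin. Using $O(\kappa\log h)$ bits, we make these close comparisons span about $h^{1-C/\kappa}$ directions that must be measured separately. Coupling copies of the construction through an error-correcting code gives the further factor $\min\{\kappa,h\}$.

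## 5 CONCLUSION AND FINAL REMARKS

On the factorial design with at least two objectives, the precision $\log(1/\Delta)$ determines how much of the bound $h\log K/\Delta^2$ is necessary. All of it is necessary for exponentially small gaps, and a sublinear power of $h$ suffices for polynomially small gaps.

Several questions remain open. Our algorithm is guaranteed only when the gaps are at least its parameter $\Delta$. We do not know whether an algorithm that is $\delta$-correct on every instance can attain the same bound. Our lower bound uses only two objectives, so it does not settle the dependence on a growing $d$. The constants in the two exponents are far apart, and with ours the sublinear regime appears only for extremely large $h$. Finally, Algorithm 1 enumerates all $K$ arms, as GEGE does.

## References

- P. Auer, C.-K. Chiang, R. Ortner, M. Drugan (2016). Pareto front identification from stochastic bandit feedback. *AISTATS*.
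- D. Conlon, J. Fox, H. T. Pham (2023). Homogeneous structures in subset sums and non-averaging sets. arXiv:2311.01416.
- Y. Du, Y. Kuroki, W. Chen (2021). Combinatorial pure exploration with full-bandit or partial linear feedback. *AAAI*.
- R. M. Dudley (1978). Central limit theorems for empirical measures. *Annals of Probability*.
- P. Erdős, R. Rado (1960). Intersection theorems for systems of sets. *J. London Math. Soc.*
- P. Erdős, A. Sárközy (1992). Arithmetic progressions in subset sums. *Discrete Mathematics*.
- S. Kakade, A. Ng (2004). Online bounds for Bayesian algorithms. *NIPS*.
- D. Kane, S. Lovett, S. Moran (2019). Near-optimal linear decision trees for k-SUM and related problems. *J. ACM*.
- J. Katz-Samuels, L. Jain, Z. Karnin, K. Jamieson (2020). An empirical process approach to the union bound. *NeurIPS*.
- E. Kaufmann, O. Cappé, A. Garivier (2016). On the complexity of best-arm identification in multi-armed bandit models. *JMLR*.
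- W. Kim, G. Iyengar, A. Zeevi (2023). Pareto front identification with regret minimization. Preprint.
- A. Klivans, D. Spielman (2001). Randomness efficient identity testing of multivariate polynomials. *STOC*.
- C. Kone, E. Kaufmann, L. Richert (2025a). Bandit Pareto set identification in a multi-output linear model. *AISTATS*. arXiv:2507.04255.
- C. Kone, M. Jourdan, E. Kaufmann (2025b). Pareto set identification with posterior sampling. *AISTATS*. arXiv:2411.04939.
- A. Maiti, Y. Xu, K. Jamieson (2026). On the power of adaptivity for ε-best arm identification in linear bandits. arXiv:2605.15663.
- K. Mulmuley, U. Vazirani, V. Vazirani (1987). Matching is as easy as matrix inversion. *Combinatorica*.
- S. Muthukrishnan, A. Nikolov (2012). Optimal private halfspace counting via discrepancy. *STOC*.
- I. Rejwan, Y. Mansour (2020). Top-k combinatorial bandits with full-bandit feedback. *ALT*.
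- N. Sauer (1972). On the density of families of sets. *J. Combin. Theory A*.
- E. Szemerédi, V. Vu (2006). Long arithmetic progressions in sumsets: thresholds and bounds. *J. Amer. Math. Soc.*
- M. Zuluaga, G. Sergent, A. Krause, M. Püschel (2013). Active learning for multi-objective optimization. *ICML*.

## A OUTLINE

Appendix B proves Proposition 1, Appendix C proves Theorem 1, and Appendix D proves Theorem 2. Auxiliary symbols are local to each appendix. Besides Fano's inequality, we use three known results.

- **Sauer–Shelah lemma** (Sauer, 1972). A family of sign vectors *shatters* a set of coordinates if it realizes every sign pattern on that set. A subset of $\{-1,1\}^n$ that shatters no set of size greater than $t$ has at most $(n+1)^t$ elements.
- **Sunflower lemma** (Erdős and Rado, 1960). Among more than $k!(L-1)^k$ distinct sets of size $k$, there are $L$ sets whose pairwise intersections are all equal.
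- **Change of measure** (Kaufmann et al., 2016, Lemma 1). Suppose that an event determined at an almost surely finite stopping time has probability at least $1-\delta$ under an instance $\nu$ and at most $\delta$ under $\nu'$. Then $\mathbb E_\nu\sum_{t\le\tau}\mathrm{KL}(\nu_{x_t}\|\nu'_{x_t})\ge\log\frac1{2.4\delta}$. For $\delta\le1/4$, this is at least $\frac13\log\frac1\delta$.

## B PROOF OF PROPOSITION 1

If $\lambda\in\mathbb Z^h$ and $\|\lambda\|_1\le h$, each coordinate of $\sum_i\lambda_ia_i$ is an integer of absolute value at most $9h^2/\Delta$. Hence
$$\Big|\Big\{\sum_i\lambda_ia_i:\lambda\in\mathbb Z^h,\ \|\lambda\|_1\le h\Big\}\Big|\le(19h^2/\Delta)^d\le2^v. \tag{4}$$

### B.1 Cardinality

Part 1 is trivial if $v\ge h$. Otherwise $v+1\le s$. Suppose that $R$ shatters a set $Y$ of size $v+1$. By (4), two distinct $\lambda,\lambda'\in\{0,1\}^Y$ give the same sum. Let $I$ be the set on which they differ, and choose $x\in R$ with $x_i=\lambda_i-\lambda_i'$ on $I$. Then $\sum_{i\in I}x_ia_i=0$, a contradiction. The Sauer–Shelah lemma gives $|R|\le(h+1)^v$.

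### B.2 Removing Multiplicities

Part 2 is trivial if $r=h$, so assume $r<h$. Put
$$L=\lfloor h^{1/10}\rfloor,\qquad t=70d\kappa,\qquad n=\lfloor h^{1/(10t)}\rfloor .$$
Since $r<h$, we have $n\ge2$, and so $\log_2h\ge700d\kappa\ge700$. It follows that $v\le(\log_2h/10)^2\le h^{1/10}$. Thus $v\le L$ and $n\le L$.

Call $Z\subseteq[h]$ *null for $x$* if $1\le|Z|\le n$ and $\sum_{i\in Z}\lambda_ix_ia_i=0$ for some multiplicities $\lambda_i\in\{1,\dots,L\}$.

**Lemma 2.** For every $x\in R$, there is a set $F_x\subseteq[h]$ of size at most $2L^6$ that meets every null set for $x$.

*Proof.* Let $k=Lv$ and $G=2k^2L$. We show that $x$ cannot have $G$ pairwise disjoint null sets. The union of a maximal disjoint family then has size at most $Gn\le2L^6$ and serves as $F_x$.

Suppose that $Z_1,\dots,Z_G$ are disjoint null sets, with multiplicities $\lambda_i$. For $l\in[L]$, define
$$Z_{g,l}=\{i\in Z_g:\lambda_i\ge l\},\qquad W_{g,l}=\sum_{i\in Z_{g,l}}x_ia_i .$$
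Then $\sum_{l=1}^LW_{g,l}=0$ for every $g$.

Define the *type* of a set $P\subseteq[G]$ as $\big(\sum_{g\in P}W_{g,l}\big)_{l\in[L]}$. By (4), there are at most $2^{vL}=2^k$ types. Since $\binom Gk\ge(2kL)^k$, at least $(kL)^k>k!(L-1)^k$ sets of size $k$ share a type. The sunflower lemma gives $L$ of them with a common pairwise intersection. Removing that intersection leaves disjoint nonempty sets $P_1,\dots,P_L$, which still share a type.

Let $I=\bigcup_{l=1}^L\bigcup_{g\in P_l}Z_{g,l}$. This union is disjoint, so
$$\sum_{i\in I}x_ia_i=\sum_{l=1}^L\sum_{g\in P_l}W_{g,l}=\sum_{l=1}^L\sum_{g\in P_1}W_{g,l}=0 .$$
The set $I$ is nonempty because $Z_{g,1}=Z_g$. Its size is at most $Lkn\le L^4\le s$. This contradicts $x\in R$. ∎

### B.3 Packing

We adapt the sampling argument of Dudley (1978). Suppose that $V\subseteq R$ consists of $\lfloor2h^{1/5}\rfloor+1$ points with pairwise distances greater than $r$. Draw $n$ independent uniform indices from $[h]$, and let $Z$ be the set of indices drawn.

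Since $n\ge h^{1/(10t)}/2$, we have $nr/h\ge\log h$. The probability that some two points of $V$ agree on $Z$ is therefore at most $|V|^2e^{-nr/h}\le9h^{-3/5}$.

Each $F_x$ meets $Z$ with probability at most $2L^7/h\le2h^{-3/10}$. By Markov's inequality, this happens for more than half of the points of $V$ with probability at most $4h^{-3/10}$.

These two failure probabilities sum to less than one. So for some $Z$, the set $V'=\{x\in V:F_x\cap Z=\emptyset\}$ has more than $h^{1/5}$ distinct restrictions to $Z$.

Suppose that $V'$ shatters $Y\subseteq Z$. We claim that the sums $\sum_{i\in Y}\lambda_ia_i$, for $\lambda\in\{0,\dots,L\}^Y$, are distinct. If $\lambda\ne\lambda'$ gave the same sum, we could choose $x\in V'$ with $x_i=\operatorname{sign}(\lambda_i-\lambda'_i)$ on the support of $\lambda-\lambda'$. That support would be null for $x$ and disjoint from $F_x$, contradicting Lemma 2.

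As $Ln\le h$, (4) now gives $(L+1)^{|Y|}\le2^v$. Hence $|Y|\le10v/\log_2h\le t$. By the Sauer–Shelah lemma, $V'$ has at most $(n+1)^t\le n^{2t}\le h^{1/5}$ restrictions to $Z$. This contradiction proves Part 2. ∎

## C UPPER BOUND ON THE SAMPLE COMPLEXITY

We prove Theorem 1.

**Correctness.** There are at most $(2h+1)^s$ ternary vectors with at most $s$ nonzero entries. By (1), with probability at least $1-\delta/3$, every sum in Step 2 is estimated within $\Delta/8$. Assume this event. Then (3) gives $S^\star\subseteq U$.

Let $a_i$ be an integer vector nearest to $(8h/\Delta)\theta_i$, so that $\|a_i\|_\infty\le9h/\Delta$. For $x\in U$ and $1\le|I|\le s$, we have $\|\sum_{i\in I}x_i\theta_i\|_\infty\ge\Delta/8$. Hence
$$\Big\|\sum_{i\in I}x_ia_i\Big\|_\infty\ge h-|I|/2>0 .$$
Thus $U\subseteq R$, and by Proposition 1 the algorithm passes Step 4.

Condition on the first batch. Maximality of $\mathcal N$ gives $\|x-\pi(x)\|_2^2\le4r$ for all $x\in U$. By (1), all the vectors $\Theta^\top(x-\pi(x))$ are estimated within $\Delta/8$, except with probability $\delta/3$. By a subgaussian union bound, the same holds for the means of the arms in $\mathcal N$. Every $\widehat\mu_x$ is then within $\Delta/4$ of $\mu_x$, and Lemma 1 applies.

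**Budget.** With $\ell=\log(d/\delta)$, the number of pulls is at most
$$Ch+C\sigma^2\Delta^{-2}\Big[s(s\log h+\ell)+h^{1/5}(\log h+\ell)+r(v\log h+\ell)\Big].$$
We always have $r\ge h^{4/5}$. If $d\kappa\ge\log h$, then $r=h\ge s$. Otherwise $v\le C\log^2h$, and so $s\le Ch^{2/5}$. In both cases $s\le Cr$.

Since $s\le v+1$ or $s\le2h^{2/5}$, we also have $s^2\le Crv$. The bracket is therefore at most
$$Cr(v\log h+\ell)\le Cr\big(d\kappa\log^2h+\log(1/\delta)\big).\qquad∎$$

## D LOWER BOUNDS

We use two objectives and Gaussian noise with covariance $\sigma^2I_2$. For $d>2$, repeat the second objective together with its noise. This changes neither the gaps nor the information in a sample.

We identify $b\in\{0,1\}^h$ with the arm $2b-\mathbf 1$. The *classes* of a matrix $A$ are the nonempty level sets of $b\mapsto Ab$ on binary vectors.

### D.1 Encoding Comparisons in Two Objectives

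**Lemma 3.** Let $E$ and $A$ be integer matrices with $h'\le h$ columns and $\ker E\subseteq\ker A$. Let the integer $B\ge h$ bound their numbers of rows, the absolute values of their entries, and the number of classes of $A$. Assume $8B^{13}\Delta\le1$.

Call $\xi\in\mathbb R^{h'}$ *admissible* if $\|\xi\|_1\le B$ and $|\xi\cdot y|\ge1$ for every nonzero ternary $y\in\ker E$. There is $\Theta_0\in\mathbb R^{h\times2}$ such that, for every admissible $\xi$ (extended by zeros),
$$\Theta_\xi=\Theta_0+\tfrac\Delta2(\xi,\xi)$$
belongs to $\mathbb W(h,2,\Delta)$. Moreover, suppose that a class of $A$ equals $\{b,b+y\}$ with $0\neq y\in\ker E$. Then $b+y$, extended by ones, is Pareto optimal for $\Theta_\xi$ if and only if $\xi\cdot y>0$.

*Proof.* Draw the entries of $\omega$ independently and uniformly from $[B^2]$. Two given classes have the same value of $\omega\cdot Ab$ with probability at most $B^{-2}$. So for some $\omega$, the integer vector $\psi=A^\top\omega$ gives distinct values $\psi\cdot b$ on distinct classes. It satisfies $\|\psi\|_1\le B^5$.

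Next we use the isolation argument of Mulmuley et al. (1987) and Klivans and Spielman (2001). Draw the entries of $\omega'$ independently and uniformly from $[3B^4]$. Suppose that two maximizers of $\omega'\cdot Eb$ in a class differ in the $k$-th entry of $Eb$. Then $\omega'_k$ is a breakpoint of this maximum, viewed as a function of $\omega_k'$ alone.

That function is convex and piecewise linear with integer slopes in $[-B^2,B^2]$, so it has at most $2B^2$ breakpoints. A union bound over classes and rows gives total probability at most $2/3$. Hence, for some $\varphi_0=E^\top\omega'$, all maximizers of $\varphi_0\cdot b$ within a class have the same image under $E$. It satisfies $\|\varphi_0\|_1\le3B^7$.

Let $\varphi=2B\varphi_0+\xi$, so that $\|\varphi\|_1\le7B^8$. Let $b$ maximize $\varphi$ in its class, and let $b'\neq b$ belong to that class. Since $\|\xi\|_1\le B$, the point $b$ also maximizes $\varphi_0$ in the class. If $b'$ does not maximize $\varphi_0$, then $\varphi\cdot(b-b')\ge2B-B\ge1$. If it does, then $b-b'\in\ker E$, so $\varphi\cdot(b-b')=|\xi\cdot(b-b')|\ge1$. Thus each class has a unique maximizer of $\varphi$, with margin at least one.

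Put $\Lambda=8B^8$. On the first $h'$ factors, let the columns of $\Theta_\xi$ be $\frac\Delta2(\varphi+\Lambda\psi)$ and $\frac\Delta2(\varphi-\Lambda\psi)$. Let every remaining row be $\frac\Delta2(1,1)$. Each column has $\ell_1$ norm at most $8B^{13}\Delta\le1$.

Let $S$ consist of the class maximizers, extended by ones. A point of $S$ exceeds every other arm with the same class by at least $\Delta$ in both objectives. It exceeds every arm with a different class by at least $(\Lambda-7B^8)\Delta\ge\Delta$ in one objective. So (G1) and (G2) hold, and $S=S^\star$. The last claim follows because $\varphi\cdot y=\xi\cdot y$ on $\ker E$. ∎

### D.2 Blocks

A *block* with parameters $(n,p,\rho)$ consists of an integer matrix $A_0$ with $p$ columns, together with vectors $b_j^+,b_j^-\in\{0,1\}^p$ and $u_j\in\mathbb R^p$ for $0\le j<n$. Writing $y_j=b_j^+-b_j^-$, we require:

- **(B1)** Each $b_j^\pm$ is alone in its $A_0$-class.
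- **(B2)** If $A_0(b+y_j)=A_0b^+_{j'}$ for some binary $b$, then $j=j'$.
- **(B3)** If $\varepsilon$ is ternary with at least two nonzero entries, then $\sum_j\varepsilon_jy_j$ is not ternary.
- **(B4)** $u_j\cdot y_{j'}=\mathbf 1\{j=j'\}$, and $\sum_j(u_j\cdot x)^2\le\rho$ for all $x\in[-1,1]^p$.

**Lemma 4.** The following blocks exist. In both, the entries of $A_0$ are at most $p^2$ in absolute value, and $n\sqrt\rho\le p$.

**(a)** For every $m\ge1$ and every power of two $q\ge2$: a block with $n=q^m$, $p\le(mq^2+3)n$ and $\rho=m^2q^4$, where $A_0$ has $m+14$ rows.

**(b)** For every power of two $n\ge2$: a block with $p\le4n$ and $\rho=1$, where $A_0$ has $n+12$ rows.

*Proof.* We split the coordinates into three groups and make $A_0$ block diagonal. To check (B1) within a group, we use the following fact. If a vector $f$ in the row space has no zero entry, the indicator of its positive entries is the unique binary maximizer of $f\cdot b$. That indicator is therefore alone in its class.

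*Group 1, case (a).* Identify $j$ with $\lambda\in\{0,\dots,q-1\}^m$. The coordinates are the pairs $(a,l)$ with $a\in\{0,\dots,q-1\}^m$ and $l\in\{0,\dots,mq^2-1\}$. The column of $(a,l)$ is $(1,a,l)$. Set
$$b_\lambda^+(a,l)=\mathbf 1\{l\le\lambda\cdot a\},\qquad b_\lambda^-(a,l)=\mathbf 1\{l<\lambda\cdot a\},\qquad u_\lambda(a,l)=\frac1n\cos\frac{2\pi(\lambda\cdot a-l)}q .$$
The vectors $f(a,l)=\lambda\cdot a-l\pm\frac12$ give (B1). Orthogonality of characters gives
$$u_\lambda\cdot y_{\lambda'}=\frac1n\sum_a\cos\frac{2\pi(\lambda-\lambda')\cdot a}{q}=\mathbf 1\{\lambda=\lambda'\}.$$
For $x\in[-1,1]^p$, let $X(a)=\sum_le^{-2\pi\mathrm il/q}x(a,l)$, so that $|X(a)|\le mq^2$. By Parseval's identity,
$$\sum_\lambda(u_\lambda\cdot x)^2\le\sum_\lambda\Big|\frac1n\sum_ae^{2\pi\mathrm i\lambda\cdot a/q}X(a)\Big|^2=\frac1n\sum_a|X(a)|^2\le m^2q^4 .$$

*Group 1, case (b).* Use $n$ coordinates and the identity matrix. On this group, let $y_j$ be the rows of a Hadamard matrix, let $b_j^\pm$ be their positive and negative parts, and let $u_j=y_j/n$.

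In both cases we set $u_j=0$ outside Group 1, so (B4) holds.

*Group 2.* The coordinates are the $2n-1$ dyadic intervals of $[0,n)$ of length at least one. Let $b_j^+$ indicate the intervals that contain $j$, and let $b_j^-=0$.

*Group 3.* The coordinates are the $n-1$ dyadic intervals of length at least two. Let $b_j^+$ indicate those whose left half contains $j$, and let $b_j^-$ indicate those whose right half contains $j$.

In Groups 2 and 3, the column of an interval $[s,t)$ is $(1,s,t,s^2,st,t^2)$. We have $j\in[s,t)$ exactly when the nonzero number $(j+\frac12-s)(t-j-\frac12)$ is positive. For the halves, replace $t$ or $s$ by the integer $(s+t)/2$. For the zero vector, take $f=-\mathbf 1$. This proves (B1).

For (B2), consider Group 2. Every index lies in the same number of intervals, so the row of ones forces $b=0$ on this group. Uniqueness within the group then shows that $j$ and $j'$ lie in the same intervals. Hence $j=j'$.

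For (B3), take a minimal dyadic interval that contains at least two indices of the support of $\varepsilon$. Each of its halves contains exactly one, say $j$ and $j'$. The entries of $\sum_i\varepsilon_iy_i$ at this interval are $\varepsilon_j+\varepsilon_{j'}$ in Group 2 and $\varepsilon_j-\varepsilon_{j'}$ in Group 3. One of them is $\pm2$. ∎

### D.3 An Information Bound

**Lemma 5.** Let $\gamma\in\mathcal G\subseteq\{-1,1\}^N$ be unknown. An algorithm adaptively chooses vectors $\chi_t$ from a finite set, with $\|\chi_t\|_2^2\le\Gamma$. It observes $\chi_t\cdot\gamma$ plus independent standard Gaussian noise. Suppose that, for every $\gamma\in\mathcal G$, it returns $\gamma$ with probability at least $1-\delta$ and satisfies $\mathbb E[\tau]\le T$.

1. If $\mathcal G=\{-1,1\}^N$, then $T\ge N\log(1/\delta)/(6\Gamma)$.
2. If $N\ge32$ and $|\mathcal G|\ge2^{N/4}$, then $T\ge N/(1024\Gamma)$.

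*Proof.* For Part 1, flip the $i$-th entry of $\gamma$. The change of measure inequality gives $2\,\mathbb E_\gamma\sum_{t\le\tau}\chi_t(i)^2\ge\frac13\log(1/\delta)$. Sum over $i$.

For Part 2, stop the algorithm after at most $\lfloor4T\rfloor$ observations. It still succeeds with probability at least $1/2$. For $\gamma$ uniform on $\mathcal G$, Fano's inequality shows that the mutual information between $\gamma$ and the transcript is at least $(N/8-1)\log2\ge N/16$.

We bound this information with the Gaussian mixture argument of Kakade and Ng (2004). Let $P_{\gamma'}$ be the law of the transcript for $\gamma'\in\mathbb R^N$. Let $\Pi_\gamma$ be the Gaussian law with mean $\gamma$ and covariance $16I$, and put $Q=\int P_{\gamma'}\,d\Pi_0(\gamma')$. Writing $Q$ as an integral against $\Pi_\gamma$ and applying Jensen's inequality to its log-density gives
$$\mathrm{KL}(P_\gamma\|Q)\le\mathrm{KL}(\Pi_\gamma\|\Pi_0)+\int\mathrm{KL}(P_\gamma\|P_{\gamma'})\,d\Pi_\gamma(\gamma').$$
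The first term equals $N/32$. Since $\mathrm{KL}(P_\gamma\|P_{\gamma'})=\frac12\mathbb E_\gamma\sum_t(\chi_t\cdot(\gamma-\gamma'))^2$, the second equals $8\,\mathbb E_\gamma\sum_t\|\chi_t\|_2^2\le32T\Gamma$.

The mutual information is at most $\max_{\gamma\in\mathcal G}\mathrm{KL}(P_\gamma\|Q)$. Hence $N/16\le N/32+32T\Gamma$. ∎

### D.4 The Hard Family

**Proposition 2.** There is a universal constant $C_1\geq 1$ with the following property. Take a block from Lemma 4 and an integer $D$, with $D=1$ or $D\ge32$, such that $D(p+n)+1\le h$. Assume either that $\Delta\le2^{-C_1h}$, or that the block is of type (a) and $\kappa\ge C_1mD$. Then
$$N^\star\ge\frac{c\,\sigma^2n}{\rho\,\Delta^2}\times\begin{cases}\log(1/\delta)&\text{if }D=1,\\ D^2&\text{if }D\ge32.\end{cases}$$

*Proof.* **A code given by one equation.** We choose $\alpha\in\mathbb Z^D$ and $\beta\in\mathbb Z$ so that distinct words of
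$$\mathcal C=\{w\in\{-1,1\}^D:\alpha\cdot w=\beta\}$$
have inner product at most $0.9D$. For $D=1$, take $\alpha=\beta=0$.

For $D\ge32$, draw the entries of $\alpha$ independently and uniformly from $[2^{\lfloor D/2\rfloor}]$. At most $(40e)^{D/20}<2^{\lfloor D/2\rfloor}$ nonzero ternary vectors have support of size at most $D/20$. Each is orthogonal to $\alpha$ with probability at most $2^{-\lfloor D/2\rfloor}$, so some $\alpha$ is orthogonal to none of them. Distinct words with the same value of $\alpha\cdot w$ then differ in more than $D/20$ positions, as required. Taking $\beta$ to be the most frequent value gives $|\mathcal C|\ge2^{D/2}/(3D)\ge2^{D/4}$.

**The matrices.** Relabel the indices $j$ of the block as pairs $(g,\epsilon)\in[n/2]\times\{-1,1\}$. We use $h'=D(p+n)+1$ binary variables: a scalar $z_0$, and vectors $b^k\in\{0,1\}^p$ and $z^k\in\{0,1\}^n$ for each $k\in[D]$. The rows of $E$ are the entries of
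$$e^k=b^k+\sum_jz^k_jy_j\qquad(k\in[D]),$$
together with the *control rows*
$$\sum_jz^k_j-z_0\quad(k\in[D]),\qquad\sum_{g,\epsilon}g\,(z^k_{g,\epsilon}-z^1_{g,\epsilon})\quad(k\in[D]),\qquad\sum_k\alpha_k\sum_{g,\epsilon}\epsilon\,z^k_{g,\epsilon}-\beta z_0 .$$
The rows of $A$ are the entries of $A_0e^k$, for $k\in[D]$, and the same control rows. Thus $\ker E\subseteq\ker A$.

For $g\in[n/2]$ and $w\in\mathcal C$, define two vectors:

- $\zeta_{g,w}$ has $z_0=1$, $z^k$ equal to the indicator of $(g,w_k)$, and $b^k=-y_{g,w_k}$.
- $\bar b_{g,w}$ has $z_0=0$, $z^k=0$ and $b^k=b^+_{g,w_k}$.

*Claim 1: the nonzero ternary vectors in $\ker E$ are exactly the vectors $\pm\zeta_{g,w}$.*

These vectors lie in $\ker E$ by construction. Conversely, in a ternary kernel vector, $\sum_jz_j^ky_j=-b^k$ is ternary. By (B3), each $z^k$ has at most one nonzero entry, and the entries of $z^k$ sum to $z_0$. If $z_0=0$, the whole vector vanishes. Otherwise we may assume $z_0=1$, so that $z^k$ is the indicator of some $(g_k,w_k)$. The remaining control rows force $g_k=g_1$ for all $k$, and $w\in\mathcal C$.

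*Claim 2: the $A$-class of $\bar b_{g,w}$ is $\{\bar b_{g,w},\ \bar b_{g,w}+\zeta_{g,w}\}$.*

Both points are binary and lie in this class. Consider any point of the class. If $z_0=0$, then every $z^k$ vanishes, and (B1) shows that the point is $\bar b_{g,w}$. If $z_0=1$, each $z^k$ is the indicator of a single index $j$, and $A_0(b^k+y_j)=A_0b^+_{g,w_k}$. Then (B2) gives $j=(g,w_k)$, and (B1) gives $b^k=b^-_{g,w_k}$.

**The instances.** Let $\gamma=(\gamma_1,\dots,\gamma_{n/2})\in\mathcal C^{n/2}$. Define $\xi_\gamma$ to be $-19$ on $z_0$, zero on each $z^k$, and
$$-\frac{20}D\sum_g\gamma_g(k)\,(u_{g,1}-u_{g,-1})$$
on $b^k$. By (B4),
$$\xi_\gamma\cdot\zeta_{g,w}=-19+\frac{20}D\,\gamma_g\cdot w .$$
This equals $1$ if $w=\gamma_g$ and is at most $-1$ otherwise. Property (B4) also gives $\|u_j\|_1\le\sqrt\rho$, so $\|\xi_\gamma\|_1\le19+20h$.

We now bound the parameter $B$ of Lemma 3. Both matrices have at most $Ch$ rows. The entries of the last control row are at most $h2^D$ in absolute value, and all other entries are at most $h^3$. There are at most $2^h$ classes, so we can always take $B\le2^{Ch}$. For a block of type (a), the number of classes is also at most
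$$(2h^4+1)^{D(m+16)}\,(2h^22^D+1),$$
so we can take $B\le h^{CmD}$. For large enough $C_1$, either hypothesis therefore gives $8B^{13}\Delta\le1$.

By Claim 1, every $\xi_\gamma$ is admissible, and Lemma 3 provides instances $\Theta_{\xi_\gamma}\in\mathbb W(h,2,\Delta)$. By Claim 2, the point $\bar b_{g,w}+\zeta_{g,w}$, extended by ones, is Pareto optimal exactly when $w=\gamma_g$. Hence the Pareto set determines $\gamma$.

**The information in one pull.** View $\gamma$ as a sign vector of length $N=nD/2$. For an arm $x$, let $x^k\in\{-1,1\}^p$ be its part on the coordinates of $b^k$.

The difference of the two observed objectives is independent of their sum, and its law does not depend on $\gamma$. After subtracting a known quantity and dividing by $\sigma\sqrt2$, the sum is $\chi(x)\cdot\gamma$ plus standard Gaussian noise, where
$$\chi(x)_{g,k}=-\frac{10\sqrt2\,\Delta}{\sigma D}\,(u_{g,1}-u_{g,-1})\cdot x^k .$$
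By (B4), $\|\chi(x)\|_2^2\le\Gamma:=400\rho\Delta^2/(\sigma^2D)$.

For $D=1$, apply Part 1 of Lemma 5. For $D\ge32$, we have $|\mathcal C|^{n/2}\ge2^{N/4}$, and Part 2 applies. ∎

### D.5 Proof of Theorem 2

The instances with $\theta_i=\gamma_i\frac\Delta2(1,1)$, for $\gamma\in\{-1,1\}^h$, belong to the class and have Pareto set $\{\gamma\}$. Part 1 of Lemma 5, with $N=h$ and $\Gamma=h\Delta^2/(2\sigma^2)$, gives
$$N^\star\ge\sigma^2\log(1/\delta)/(3\Delta^2).$$
This proves both claims for bounded $h$. It also proves the first claim when $\kappa\le7C_1$, if we take $C=7C_1$ in the statement. Assume from now on that $h$ is large. It suffices to prove each term of each claim separately.

**The term $\log(1/\delta)$.** Let $\kappa>7C_1$ and $D=1$. Let $q$ be the least power of two that is at least $h^{C_1/\kappa}$, and let $m$ be the largest integer with $3mq^{m+2}\le h$. Since $q\le2h^{1/7}$, we have $m\ge1$.

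The block of type (a) satisfies $p+n+1\le3mq^{m+2}\le h$. From $q^m\le h$ we get $m\le\kappa/C_1$ and $m\le\log_2h$. So Proposition 2 applies. Maximality of $m$ gives $n\ge h/(6mq^3)$, and hence
$$N^\star\ge\frac{c\,\sigma^2}{\Delta^2}\cdot\frac h{m^3q^7}\log\frac1\delta\ge\frac{c\,\sigma^2}{\Delta^2}\cdot\frac{h^{1-7C_1/\kappa}}{\log^3h}\log\frac1\delta . \tag{5}$$

**The term $\min\{\kappa,h\}$.** If $\kappa\le32C_1\log_2h$, this term follows from (5). Otherwise take $q=2$ and
$$D=\Big\lfloor\min\Big\{\frac\kappa{C_1\log_2h},\frac h{24}\Big\}\Big\rfloor\ge32 .$$
Let $m$ be the largest integer with $3Dm2^{m+2}\le h$. Then $1\le m\le\log_2h$, so $\kappa\ge C_1mD$. Also $D(p+n)+1\le h$, and maximality of $m$ gives $nD\ge h/(48m)$. By Proposition 2,
$$N^\star\ge\frac{c\,\sigma^2}{\Delta^2}\cdot\frac{hD}{m^3}\ge\frac{c\,\sigma^2}{\Delta^2}\cdot\frac{h\min\{\kappa,h\}}{\log^4h}.$$
Together with (5), this proves the first claim.

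**Exponentially small gaps.** Let $\Delta\le2^{-C_1h}$, and use blocks of type (b), for which $\rho=1$ and $p+n\le5n$. Taking $D=1$ and $n$ the largest power of two with $5n+1\le h$ gives $N^\star\ge c\sigma^2h\log(1/\delta)/\Delta^2$. Taking $n=2$ and $D=\lfloor(h-1)/10\rfloor$ gives $N^\star\ge c\sigma^2h^2/\Delta^2$. This proves the second claim. ∎
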